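\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Faster Than Consensus: The Distributed Stochastic Subgradient Method at Sharp Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual analysis of the decentralized stochastic subgradient method first brings the agents to consensus and then follows their average. The resulting rates are limited by the spectral gap of the network. We ask whether the nonsmoothness of the objective can do the work of the gap.

At a sharp minimizer it can. For every such problem, convex or not, and for most ways of placing its $n$ losses on the $n$ nodes, the unmodified method converges locally at a linear rate governed by the return probabilities of a short random walk. Suppose the condition number is $\kappa$ and each loss has boundedly many active pieces. Then on any large connected graph of bounded degree, the error bound for all agents halves every $O(\kappa^4\log^2 n)$ iterations, although the inverse gap can be of order $n^2$. We prove a matching lower bound on the ring.
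\end{abstract}

\section{Introduction}
A network of $n\ge2$ agents is to solve
\begin{equation}\label{eq:P}
\min_{\theta\in\R^m}\ F(\theta):=\sum_{j=1}^n f_j(\theta),
\end{equation}
where the losses $f_j$ are locally Lipschitz and need not be smooth or convex. Each agent holds one loss. It alternates a stochastic subgradient step on that loss with a weighted average over its neighbors. The second eigenvalue $\beta$ of the weight matrix is the rate at which averaging alone produces consensus.

Kungurtsev~\cite{K} studied this method for losses that are maxima of smooth functions. His argument has two stages. The hypothesis $\beta<1$ gives consensus. The subgradients at the agents' iterates are then exchanged for subgradients at the network average, on the grounds that these points mostly activate the same smooth pieces. In this scheme the kinks of the losses are an obstacle.

Yet in robust phase retrieval, one of the motivating examples of~\cite{K}, the kinks are what locates the solution. The minimizer is \emph{sharp}, meaning that $F$ grows linearly away from it. Changing a few losses does not move such a minimizer, so an agent might find it without hearing from most of the network. This suggests reversing the two stages. \emph{Can the kinks bring the agents to the solution, and hence to consensus, faster than the network can average? If so, what replaces the spectral gap?}

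\subsection{Related works}
Asymptotic convergence was studied for smooth nonconvex losses in~\cite{BJ}, and for nonsmooth ones in~\cite{K,SMPK,ZXL}. For convex nonsmooth losses, sublinear rates and their dependence on the network are treated in~\cite{NOR,Ols,WYDW}. The lower bounds of~\cite{Sca} rely on a worst-case placement of the losses.

On one machine, geometrically decaying steps give linear convergence on sharp problems. This is known for convex~\cite{Gof}, weakly convex~\cite{DDMP} and stochastic~\cite{DDC} problems. The work closest to ours is that of Chen, Garcia and Shahrampour~\cite[Thm.~III.4]{CGS}. They prove local linear convergence of the distributed method for weakly convex losses and exact subgradients. They also allow constraints and time-varying graphs, which we do not. On a fixed graph their convergence ratio is $\beta^\tau$ for a small $\tau>0$, and they remark that it cannot be better than the consensus rate. On a ring this means at least order $n^2$ iterations per halving.

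For smooth losses the gap is known to be pessimistic. Vogels, Hendrikx and Jaggi~\cite{VHJ} replace it by an effective number of neighbors and work with local averages. Our quantity $N(T)$ below is a variant of theirs. With heterogeneous data, the fixed point in their analysis is in general not the minimizer of $F$. Statistically similar or suitably arranged local data are exploited in~\cite{Neg,RR,Dan}; see also~\cite{TKS} for a recent refinement of the topology dependence. We know of no earlier linear rate for the distributed subgradient method that beats $\beta$ when the losses have no common minimizer.

\subsection{Contributions}
Let $\kappa$ be the ratio of the Lipschitz constant to the sharpness constant. Let $r\le m$ bound the dimension spanned by the subgradients of any one loss at the minimizer. We prove the following.
\begin{enumerate}
\item For all but a fraction $1/n$ of the placements, all agents converge with ratio $1-1/(2T)$. Here $T$ is the time the random walk on the network needs to reach an effective sample size of order $r\kappa^2\log n$ (Theorem~\ref{th:main}). On every large connected graph with edge weights bounded below,
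\[
T=O(r^2\kappa^4\log^2 n).
\]
Subgradients may be stochastic, and the losses need not be weakly convex or Clarke regular.
\item For $r=1$ the order $\kappa^4\log^2n$ is exact. On the ring there are convex problems for which nearly every placement requires it (Theorem~\ref{th:lower}).
\item The exceptional placements exist. For the worst placement, the time scale is $1/(1-\beta)$ up to a factor $O(\kappa^2\log n)$ (Theorems~\ref{th:main} and~\ref{th:lower}).
\end{enumerate}
On a long ring, therefore, every agent solves~\eqref{eq:P} to high accuracy in far fewer rounds than a message needs to cross the network.

\section{Assumptions and Preliminaries}

\subsection{System model}
We write $|\cdot|$ for the Euclidean norm and $\partial$ for the Clarke subdifferential~\cite{Cla}. An $n\times n$ matrix acts on $u=(u_1,\dots,u_n)\in(\R^m)^n$ blockwise.

\begin{assumption}\label{as:W}
The weight matrix $W=(w_{ij})$ is symmetric and stochastic, with $w_{ii}\ge1/2$. Its positive off-diagonal entries are the edges of the network.
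\end{assumption}

The diagonal condition can be arranged by passing to $(I+W)/2$. We do not assume $\beta<1$. For $T>1$ put $q=1-1/T$ and
\begin{equation}\label{eq:G}
G=\frac1T\sum_{t\ge0}q^tW^t=\big(I+(T-1)(I-W)\big)^{-1}.
\end{equation}
Row $i$ of $G$ is the law of the walk from $i$ stopped at a geometric time of mean $T-1$. The \emph{effective sample size} is
\[
N(T)=1/\max_i G_{ii}.
\]
It is nondecreasing in $T$ and at most $\min\{T,n\}$.

\begin{assumption}\label{as:sharp}
There are a point $\theta^*$, constants $\mu,B>0$, and a closed ball $U$ about $\theta^*$ of radius $\rho\in(0,\infty]$ with the following properties. Each $f_j$ is $B$-Lipschitz on a neighborhood of $U$ and has a directional derivative $h_j=f_j'(\theta^*;\cdot)$. For all $u\in\R^m$,
\begin{equation}\label{eq:sharp}
\bar h(u):=\frac1n\sum_j h_j(u)\ge\mu|u|.
\end{equation}
Whenever $\theta^*+u\in U$ and $g\in\partial f_j(\theta^*+u)$,
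\begin{equation}\label{eq:semi}
\ip{g}{u}\ge h_j(u)-\tfrac{\mu}{2}|u|.
\end{equation}
\end{assumption}

Only the sum is required to be sharp. Individual losses may pull away from $\theta^*$. Set $\kappa=B/\mu\ge1$. Let $P_j$ be the orthogonal projection onto the span of $\partial f_j(\theta^*)$, and let $r=\max_j\operatorname{rank}P_j\ge1$. The difference $h_j(u)-h_j(u')$ is at most the Clarke derivative of $f_j$ at $\theta^*$ in the direction $u-u'$. Hence
\begin{equation}\label{eq:rank}
|h_j(u)-h_j(u')|\le B|P_j(u-u')|.
\end{equation}

A \emph{placement} is a permutation $\sigma$ of $\{1,\dots,n\}$, under which agent $i$ holds $f_{\sigma(i)}$. It does not affect $F$. For a given placement, let $x_i^k$ be the iterate of agent $i$, let $y_i^k$ be its oracle output, and let $\mathcal F_k$ be the history before $y^k$ is drawn.

\begin{assumption}\label{as:noise}
Whenever $x_i^k\in U$, we have $|y_i^k|\le B$ and
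$g_i^k:=\E[y_i^k\mid\mathcal F_k]\in\partial f_{\sigma(i)}(x_i^k)$.
\end{assumption}

The errors of different agents may be correlated. We call the oracle \emph{exact} if $y_i^k=g_i^k$.

\subsection{Some Examples}
Condition~\eqref{eq:sharp} holds if $F(\theta)-F(\theta^*)\ge n\mu|\theta-\theta^*|$ near $\theta^*$. Condition~\eqref{eq:semi} holds in the usual classes of losses.
\begin{itemize}
\item Suppose, as in~\cite{K}, that $f_j$ is a maximum of functions with $L$-Lipschitz gradients. Then $f_j+\frac L2|\cdot|^2$ is convex, so $\ip gu\ge h_j(u)-L|u|^2$. Thus~\eqref{eq:semi} holds for $\rho\le\mu/(2L)$. For finite maxima, $r$ is at most the largest number of pieces of one loss active at $\theta^*$.
\item For convex Lipschitz losses one can take $\rho=\infty$, and our results are global.
\item Locally Lipschitz functions definable in an o-minimal structure, such as ReLU network losses, are semismooth~\cite{BDL}. This gives $\ip gu=h_j(u)+o(|u|)$, so~\eqref{eq:semi} holds for some $\rho>0$.
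\end{itemize}
For instance, robust phase retrieval with one measurement per agent has $f_j(\theta)=|\ip{a_j}{\theta}^2-b_j|$ and $r=1$. Under standard measurement models it is sharp even when a constant fraction of the $b_j$ are corrupted~\cite{DR}.

We next bound $N(T)$ for some networks. On a discrete torus, $W$ always denotes the simple random walk with holding probability $1/2$. We write
\[
\cE(v)=\ip{v}{(I-W)v}=\tfrac12\sum_{i,j}w_{ij}|v_i-v_j|^2 .
\]

\begin{lemma}\label{lem:net}
Let $2\le N\le n/4$. Then $N(T)\ge N$ holds with
\begin{enumerate}
\item $T=1+4N^2/w$ on any connected network whose edge weights are at least $w$;
\item $T=O(N\log N)$ on the two-dimensional torus, and $T=O(N)$ on tori of a fixed dimension $d\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:G}, $1/G_{ii}$ is the minimum of $|v|^2+(T-1)\cE(v)$ over $v\in\R^n$ with $v_i=1$. Let $M$ be the number of nodes where $v>1/2$, so that $|v|^2\ge M/4$. If $M=n$, this is at least $N$. Otherwise a path of at most $M$ edges joins $i$ to a node where $v\le1/2$. Cauchy--Schwarz along this path gives $\cE(v)\ge w/(4M)$. Finally,
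\[
\frac M4+\frac{(T-1)w}{4M}\ge\tfrac12\sqrt{(T-1)w}=N .
\]

On a torus of side $\ell$, the eigenvalue of $I-W$ at an integer frequency $\xi\in(-\ell/2,\ell/2]^d$ is at least $c_d|\xi|^2/\ell^2$. All diagonal entries of $G$ are equal, so
\[
G_{ii}=\frac{\operatorname{tr}G}{n}\le\frac1n+C_d\int_{|x|\le\sqrt d}\frac{dx}{1+T|x|^2}.
\]
For $T\ge2$ the integral is $O(T^{-1}\log T)$ if $d=2$, and $O(T^{-1})$ if $d\ge3$.
\end{proof}

\section{Preliminaries and Algorithm}
We use the iteration of~\cite{K} in its stacked form. All agents start from a common point $\theta^0$ and repeat
\begin{equation}\label{eq:alg}
z_i^k=x_i^k-\gamma_ky_i^k,\qquad x_i^{k+1}=\sum_jw_{ij}z_j^k .
\end{equation}
We shall confine all agents to balls of radii $R_k$ about $\theta^*$. For a given time scale $T$, the radii are tied to the steps as follows.

\begin{assumption}\label{as:step}
The steps $\gamma_k>0$ are deterministic and nonincreasing. There are numbers $T_k\ge T$ with $T_{k+1}\le T_k+1$ such that $R_k:=\mu T_k\gamma_k/2$ satisfies $2|\theta^0-\theta^*|\le R_0$ and
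\[
R_k\le\rho,\qquad R_{k+1}\ge\Big(1-\frac1{2T_k}\Big)R_k .
\]
\end{assumption}

The argument never uses the network average. It has four steps.
\begin{enumerate}
\item We weight the agents' squared errors by the law of the random walk from one agent. Each averaging step lowers this quantity by a local measure of disagreement.
\item We show that, for most placements, this gain pays for the difference between the local losses and their mean, uniformly over all configurations of the agents.
\item We propagate the bound $\max_i|x_i^k-\theta^*|\le R_k$ by induction.
\item We specialize to geometric and polynomial steps.
\end{enumerate}
The second step balances a random field against a gradient energy, in the spirit of Imry and Ma~\cite{IM}.

We need two standard tools.

\emph{Bounded differences}~\cite{Hoe,McD}. Let $X$ be a finite sum of martingale differences. Suppose that, given the past, the $i$th lies in an interval of deterministic length $c_i$. Then
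\begin{equation}\label{eq:azuma}
\E e^{\lambda X}\le\exp\Big(\lambda^2\sum_ic_i^2/8\Big),\qquad\lambda\in\R.
\end{equation}
The same holds for $X=\Phi-\E\Phi$ if $\Phi$ is a function of independent variables and changing the $i$th changes $\Phi$ by at most $c_i$.

\emph{Gaussian comparison}~\cite{Vit}. Let $X_u$ and $X'_u$ be continuous centered Gaussian processes on a compact subset of a Euclidean space, with $\E(X_u-X_v)^2\le\E(X'_u-X'_v)^2$ for all $u,v$. Then for every continuous deterministic function $\psi$,
\begin{equation}\label{eq:SF}
\E\max_u\{X_u-\psi(u)\}\le\E\max_u\{X'_u-\psi(u)\}.
\end{equation}

\section{Convergence Analysis}
Assumptions~\ref{as:W}--\ref{as:noise} hold throughout this section. In the definitions and proofs we translate so that $\theta^*=0$. We also divide the losses and the oracle by $B$ and multiply the steps by $B$. This leaves the iterates and radii unchanged, and gives $B=1$ and $\mu=1/\kappa$.

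\subsection{Local Consensus}
Let $\cB=\{u\in(\R^m)^n:\max_i|u_i|\le1\}$. For a probability vector $a\in\R^n$, define
\begin{align*}
V_a(u)&=\sum_ia_i|u_i|^2,\\
D_a(u)&=\sum_{i,j}a_iw_{ij}|u_i-u_j|^2,\\
\cI(a)&=\sum_{i,j}w_{ij}(\sqrt{a_i}-\sqrt{a_j})^2 .
\end{align*}
We write $\sqrt a\,u$ for the configuration with blocks $\sqrt{a_i}\,u_i$.

\begin{lemma}\label{lem:mix}
For every probability vector $a$ and every $u\in\cB$,
\begin{align}
V_a(Wu)&\le V_{Wa}(u)-\tfrac12D_a(u),\label{eq:gain}\\
\sum_ia_i|(Wu)_i-u_i|&\le\sqrt{D_a(u)},\label{eq:move}\\
\cE(\sqrt a\,u)&\le D_a(u)+\cI(a).\label{eq:unweight}
\end{align}
\end{lemma}
\begin{proof}
The variance of any configuration $u$ under row $i$ of $W$ is
\begin{align}
\sum_jw_{ij}|u_j|^2-|(Wu)_i|^2
&=\tfrac12\sum_{j,l}w_{ij}w_{il}|u_j-u_l|^2\notag\\
&\ge\tfrac12\sum_jw_{ij}|u_i-u_j|^2.\label{eq:var}
\end{align}
Here we kept the terms with $j=i$ or $l=i$ and used $w_{ii}\ge1/2$. Multiplying by $a_i$ and summing gives~\eqref{eq:gain}. Inequality~\eqref{eq:move} is Cauchy--Schwarz for the probability weights $a_iw_{ij}$. For~\eqref{eq:unweight}, write
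\[
\sqrt{a_i}u_i-\sqrt{a_j}u_j=\sqrt{a_i}(u_i-u_j)+(\sqrt{a_i}-\sqrt{a_j})u_j,
\]
and use $|x+y|^2\le2|x|^2+2|y|^2$ and $|u_j|\le1$.
\end{proof}

Inequality~\eqref{eq:unweight} removes the weights from the disagreement at the price $\cI(a)$. Along the random walk, the total price is logarithmic on every network. This use of entropy goes back to Nash~\cite{Nash}; see~\cite{BDKY} for related estimates on graphs.

\begin{lemma}\label{lem:ent}
Every probability vector $a$ satisfies
\[
\sum_{t\ge0}\cI(W^ta)\le2\log n.
\]
\end{lemma}
\begin{proof}
Let $H(a)=-\sum_ia_i\log a_i\in[0,\log n]$ and $b=Wa$. From $\log t\ge1-1/t$ with $t=\sqrt{x/y}$ we get $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Rows with $b_i=0$ contribute nothing below, and
\begin{align*}
H(b)-H(a)&=\sum_{i,j}w_{ij}\Big(a_j\log\frac{a_j}{b_i}-a_j+b_i\Big)\\
&\ge\sum_i\sum_jw_{ij}(\sqrt{a_j}-\sqrt{b_i})^2 .
\end{align*}
Each inner sum is at least the variance of $\sqrt a$ under row $i$. By~\eqref{eq:var}, $H(Wa)-H(a)\ge\cI(a)/2$. Apply this to $W^ta$ and sum over $t$.
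\end{proof}

\subsection{Balanced Placements}
Fix $T\ge4$ and a placement $\sigma$. The functions $\xi_i=\bar h-h_{\sigma(i)}$ are positively homogeneous and $2$-Lipschitz, and they sum to zero. Define
\begin{align*}
\Xi_a(u)&=\sum_ia_i\xi_i(u_i),\\
Y(a)&=\max_{u\in\cB}\Big\{\Xi_a(u)-\frac{T}{32\kappa}D_a(u)\Big\},\\
S(a)&=\frac1T\sum_{t\ge0}q^t\,Y(W^ta).
\end{align*}
Taking $u=0$ shows that $Y\ge0$. We call $\sigma$ \emph{$T$-balanced} if
\begin{equation}\label{eq:bal}
S(a)\le\frac1{64\kappa}\quad\text{for every probability vector }a.
\end{equation}
Since $Y$ is a maximum of linear functions of $a$, the function $S$ is convex. It therefore suffices to check~\eqref{eq:bal} at the coordinate vectors $e_1,\dots,e_n$.

To handle a random permutation we compare it with independent draws, as Hoeffding~\cite{Hoe} did for unweighted sums. The following elementary coupling allows each position its own weight and argument.

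\begin{lemma}\label{lem:couple}
A uniform permutation $\sigma$ can be coupled with independent uniform indices $J_1,\dots,J_n$ so that, for all $i$ and $u\in\R^m$,
\[
\E[\bar h(u)-h_{J_i}(u)\mid\sigma]=\vartheta\,\xi_i(u),
\]
where $\vartheta=1-(1-1/n)^{n-1}\ge1/2$.
\end{lemma}
\begin{proof}
Draw $J$. For each value $j$ that occurs, choose uniformly one position $i$ with $J_i=j$ and set $\sigma(i)=j$. Match the remaining positions to the remaining values uniformly at random.

The joint law is invariant under relabeling positions and under relabeling values. Hence $\sigma$ is uniform, and $\mathbb P(J_i\ne\sigma(i)\mid\sigma)$ depends on neither $i$ nor $\sigma$. This probability equals the expected fraction of values that do not occur, namely $(1-1/n)^n$. By the same symmetry, the $n-1$ values other than $\sigma(i)$ are conditionally equally likely. Thus, given $\sigma$, the law of $J_i$ is a mixture of the point mass at $\sigma(i)$, with weight $\vartheta$, and the uniform law. The uniform part contributes zero.
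\end{proof}

\begin{theorem}\label{th:bal}
There is an absolute constant $C_0\ge6000$ such that the following hold for $T\ge4$ and $\delta\in(0,1)$.
\begin{enumerate}
\item All but a fraction $\delta$ of the placements are $T$-balanced if
\begin{equation}\label{eq:Nstar}
N(T)\ge N_*:=C_0\kappa^2\big(r\log n+\log(1/\delta)\big).
\end{equation}
\item All placements are $T$-balanced if
\begin{equation}\label{eq:gap}
(1-\beta)T\ge C_0\kappa^2\log n.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Lambda=1+2\log n$ and $\eta=T/(128\kappa\Lambda)$. Since $\eta\le T/(32\kappa)$,
\begin{equation}\label{eq:Yeta}
Y(a)\le\max_{u\in\cB}\{\Xi_a(u)-\eta D_a(u)\}.
\end{equation}
Fix a node $j$, and write $a^t=W^te_j$ and $N=N(T)$.

\emph{Part 1, reduction.} Let $Q(v)=\ip{v}{(I-qW)v}$, which equals $|v|^2/T+q\cE(v)$. By~\eqref{eq:unweight}, for $u\in\cB$,
\[
Q(\sqrt a\,u)\le 1/T+D_a(u)+\cI(a).
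\]
Define
\[
Z(a)=\max_{u\in\cB}\{\Xi_a(u)-\eta Q(\sqrt a\,u)\}
\]
and $Z_j=T^{-1}\sum_tq^tZ(a^t)$. Then $Y(a)\le Z(a)+\eta/T+\eta\cI(a)$, and Lemma~\ref{lem:ent} gives
\begin{equation}\label{eq:SZ}
S(e_j)\le Z_j+\frac{\eta\Lambda}{T}=Z_j+\frac1{128\kappa}.
\end{equation}
Take $(\sigma,J)$ from Lemma~\ref{lem:couple}. Define $\tilde Z(a)$ and $\tilde Z_j$ in the same way, with $\Xi_a(u)$ replaced by $\vartheta^{-1}\sum_ia_i(\bar h-h_{J_i})(u_i)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
Z_j\le\E[\tilde Z_j\mid\sigma].
\end{equation}

\emph{Part 1, expectation.} Abbreviate $\psi(u)=\eta Q(\sqrt a\,u)$. Let $J'$ be an independent copy of $J$, and let $\epsilon_i$ be independent uniform signs. Replacing $\bar h$ by $h_{J'_i}$ in the $i$th term can only increase the expected maximum. The differences $h_{J'_i}-h_{J_i}$ are independent and symmetric, so we may multiply them by $\epsilon_i$. Splitting the maximum in two, with $\psi/2$ in each half, gives
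\[
\E\tilde Z(a)\le\E\max_{u\in\cB}\Big\{\frac2\vartheta\sum_i\epsilon_ia_ih_{J_i}(u_i)-\psi(u)\Big\}.
\]
Let $\zeta_i=\epsilon_i|\zeta_i|$ be independent standard Gaussians. Since $\E|\zeta_i|=\sqrt{2/\pi}$, Jensen's inequality lets us replace $2\epsilon_i/\vartheta$ by $c\zeta_i$, where $c=\sqrt{2\pi}/\vartheta$. Note that $c^2\le28$.

Now condition on $J$, and let $\chi_i$ be independent standard Gaussian vectors in $\R^m$. By~\eqref{eq:rank}, the increments of $\sum_i\zeta_ia_ih_{J_i}(u_i)$ have variance at most those of $\sum_ia_i\ip{\chi_i}{P_{J_i}u_i}$. The latter process is $\ip{b}{\sqrt a\,u}$ with $b_i=\sqrt{a_i}P_{J_i}\chi_i$. Using~\eqref{eq:SF} and $(I-qW)^{-1}=TG$, we obtain
\begin{align*}
\E\tilde Z(a)&\le\E\max_{v\in(\R^m)^n}\{c\ip bv-\eta Q(v)\}\\
&=\frac{c^2T}{4\eta}\,\E\ip{b}{Gb}
\le\frac{7T}{\eta}\sum_iG_{ii}\,a_i\,r .
\end{align*}
The cross terms vanish because the $b_i$ are independent and centered. Consequently $\E\tilde Z_j\le896\,r\kappa\Lambda/N$.

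\emph{Part 1, concentration.} Changing $J_i$ changes $\tilde Z(a)$ by at most $4a_i$. By~\eqref{eq:G}, it changes $\tilde Z_j$ by at most $4G_{ij}$. The eigenvalues of $G$ lie in $[0,1]$, so
\[
\sum_iG_{ij}^2=(G^2)_{jj}\le G_{jj}\le1/N .
\]
By~\eqref{eq:azuma} and~\eqref{eq:jensen}, $\E e^{\lambda Z_j}\le\exp(\lambda\E\tilde Z_j+2\lambda^2/N)$ for $\lambda>0$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
\[
\max_jZ_j\le\frac{896\,r\kappa\Lambda}{N}+\sqrt{\frac{8\log(n/\delta)}{N}} .
\]
Under~\eqref{eq:Nstar} with $C_0$ large, this is at most $1/(128\kappa)$. Then~\eqref{eq:SZ} gives~\eqref{eq:bal}.

\emph{Part 2.} Let $u\in\cB$ and $v=\sqrt a\,u$. Let $\bar v$ and $\bar s$ be the arithmetic means of the $v_i$ and of the $\sqrt{a_i}$. By homogeneity and $\sum_i\xi_i=0$,
\begin{align*}
\Xi_a(u)={}&\sum_i\sqrt{a_i}\big(\xi_i(v_i)-\xi_i(\bar v)\big)\\
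&+\sum_i(\sqrt{a_i}-\bar s)\,\xi_i(\bar v).
\end{align*}
We have $n|\bar v|^2\le1$. By the definition of $\beta$, $\sum_i|v_i-\bar v|^2\le\cE(v)/(1-\beta)$ and $\sum_i(\sqrt{a_i}-\bar s)^2\le\cI(a)/(1-\beta)$. Cauchy--Schwarz and~\eqref{eq:unweight} give
\begin{align*}
\Xi_a(u)&\le4\sqrt{\frac{D_a(u)+\cI(a)}{1-\beta}}\\
&\le\eta\big(D_a(u)+\cI(a)\big)+\frac4{\eta(1-\beta)} .
\end{align*}
By~\eqref{eq:Yeta} and Lemma~\ref{lem:ent},
\[
S(e_j)\le\frac1{128\kappa}+\frac{512\,\kappa\Lambda}{(1-\beta)T}.
\]
Under~\eqref{eq:gap} with $C_0$ large, this is at most $1/(64\kappa)$.
\end{proof}

\subsection{Convergence}
From now on the placement is fixed, and probabilities refer to the oracle.

\begin{theorem}\label{th:env}
Let $T\ge1000\kappa^2$, let $\sigma$ be $T$-balanced, and let Assumption~\ref{as:step} hold. For any $K\in\mathbb N\cup\{\infty\}$, the bound
\[
\max_i|x_i^k-\theta^*|\le R_k\quad\text{for all }k\le K
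\]
fails with probability at most $n\sum_{k<K}e^{-T_k/(1000\kappa^2)}$. With an exact oracle it always holds.
\end{theorem}
\begin{proof}
Put $\alpha_k=1/T_k$ and $q_k=1-\alpha_k\ge q\ge3/4$. Then $\gamma_k/R_k=2\kappa\alpha_k$ and $R_{k+1}^2\ge q_kR_k^2$. Define
\[
u^0=x^0/R_0,\qquad u^{k+1}=z^k/R_{k+1}.
\]
The initial iterates agree, so $\hat x^k:=x^k/R_k$ equals $Wu^k$ for every $k\ge0$. It suffices to show that $u^k\in\cB$ for $k\le K$. Let
\[
M_k(a)=\mathbf 1\{u^k\in\cB\}\sum_ia_i\ip{y_i^k-g_i^k}{\hat x_i^k}.
\]
Given $\mathcal F_k$, this variable is centered and lies in an interval of length $2$.

\emph{One step.} Suppose $u^k\in\cB$. Then $\hat x^k\in\cB$ and every $x_i^k$ lies in $U$. By~\eqref{eq:sharp}, \eqref{eq:semi} and homogeneity,
\[
\ip{g_i^k}{\hat x_i^k}\ge\frac{|\hat x_i^k|}{2\kappa}-\xi_i(\hat x_i^k)
\ge\frac{|\hat x_i^k|^2}{2\kappa}-\xi_i(\hat x_i^k).
\]
Expanding the square in~\eqref{eq:alg} gives
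\begin{align*}
V_a(z^k/R_k)\le{}&(1-2\alpha_k)V_a(\hat x^k)+4\kappa\alpha_k\Xi_a(\hat x^k)\\
&+4\kappa^2\alpha_k^2-4\kappa\alpha_kM_k(a).
\end{align*}
The left side is at least $q_kV_a(u^{k+1})$. Write $D=D_a(u^k)$. Since $1-2\alpha_k\le q_k^2$ and $q_k^2\ge1/2$, inequality~\eqref{eq:gain} yields
\[
(1-2\alpha_k)V_a(\hat x^k)\le q_k^2V_{Wa}(u^k)-D/4 .
\]
By~\eqref{eq:move}, the definition of $Y$, and $\alpha_kT\le1$,
\begin{align*}
4\kappa\alpha_k\Xi_a(\hat x^k)&\le4\kappa\alpha_k\Xi_a(u^k)+8\kappa\alpha_k\sqrt D\\
&\le4\kappa\alpha_kY(a)+\frac D8+\frac D8+128\kappa^2\alpha_k^2 .
\end{align*}
The terms in $D$ cancel, leaving
\begin{multline}\label{eq:step}
V_a(u^{k+1})\le q_kV_{Wa}(u^k)\\
+\frac{\alpha_k}{q_k}\Big(4\kappa Y(a)+\frac{132\kappa^2}{T}-4\kappa M_k(a)\Big).
\end{multline}

\emph{Iteration.} Fix $j$ and $k$. Put $a^t=W^te_j$ and
\[
\omega_s=\frac{\alpha_s}{q_s}\prod_{l=s+1}^kq_l,\qquad0\le s\le k .
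\]
Suppose $u^0,\dots,u^k\in\cB$. Apply~\eqref{eq:step} at each time $s\le k$ with $a=a^{k-s}$. Since $|u_i^0|\le1/2$, we get
\begin{multline}\label{eq:sum}
|u_j^{k+1}|^2\le\frac14+\frac{132\kappa^2}{T}\sum_s\omega_s\\
+4\kappa\sum_s\omega_sY(a^{k-s})-4\kappa\sum_s\omega_sM_s(a^{k-s}).
\end{multline}
The weights satisfy
\begin{equation}\label{eq:weights}
\sum_s\omega_s\le\tfrac43,\qquad\omega_s\le\tfrac43\alpha_k,\qquad\omega_s\ge q^2\omega_{s+1}.
\end{equation}
The first bound follows by telescoping. The second follows from $\alpha_sq_{s+1}\le\alpha_{s+1}$, which restates $T_{s+1}\le T_s+1$. For the third, the steps are nonincreasing, so $\alpha_{s+1}/\alpha_s\le R_s/R_{s+1}\le1/q_s$. Hence $\omega_{s+1}/\omega_s=\alpha_{s+1}q_s/(\alpha_sq_{s+1}^2)\le q^{-2}$.

The second term of~\eqref{eq:sum} is thus at most $176\kappa^2/T\le1/4$.

For the third term, set $c_0=\omega_k$ and $c_l=\omega_{k-l}-q^2\omega_{k-l+1}$ for $1\le l\le k$. These numbers are nonnegative, and $\omega_{k-t}=\sum_{l\le t}c_lq^{2(t-l)}$. Moreover,
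\[
\sum_lc_l=(1-q^2)\sum_s\omega_s+q^2\omega_0\le\frac4T .
\]
Since $Y\ge0$ and $q^2\le q$, balance gives
\[
\sum_{t=0}^k\omega_{k-t}Y(a^t)\le\sum_lc_l\,T\,S(a^l)\le\frac1{16\kappa}.
\]
So the third term is also at most $1/4$.

The last term of~\eqref{eq:sum} is a sum of martingale differences with deterministic weights, defined on the whole probability space. By~\eqref{eq:weights}, $\sum_s\omega_s^2\le16/(9T_k)$. By~\eqref{eq:azuma}, this term exceeds $1/4$ with probability at most
\[
\exp\Big(-\frac{1}{512\kappa^2\sum_s\omega_s^2}\Big)\le\exp\Big(-\frac{T_k}{1000\kappa^2}\Big).
\]
Discard these events for all $j$ and all $k<K$. For an exact oracle they are empty. On the remaining event, \eqref{eq:sum} shows that $u^0,\dots,u^k\in\cB$ implies $u^{k+1}\in\cB$. Induction finishes the proof.
\end{proof}

\subsection{Rates of Convergence}
We can now answer the question of the introduction.

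\begin{theorem}\label{th:main}
Let $T\ge4$ satisfy~\eqref{eq:Nstar}, and put $A=T/(1000\kappa^2)$. Then all but a fraction $\delta$ of the placements have the following properties. Let $R>0$ be any number with $2|\theta^0-\theta^*|\le R\le\rho$, and let $\gamma_0=2R/(\mu T)$.
\begin{enumerate}
\item Take $\gamma_k=\gamma_0(1-\frac1{2T})^k$. For each $K$, with probability at least $1-nKe^{-A}$,
\[
\max_i|x_i^k-\theta^*|\le R\Big(1-\frac1{2T}\Big)^k\quad\text{for all }k\le K.
\]
With an exact oracle this holds for all $k$.
\item Take $\gamma_k=\gamma_0t_k^{-p}$, where $t_k=1+k/(2T)$ and $1/2<p\le1$. With probability at least $1-3nTe^{-A}$,
\[
\max_i|x_i^k-\theta^*|\le R\,\frac{1+p\log t_k}{t_k^{\,p}}\quad\text{for all }k.
\]
\end{enumerate}
If $T$ satisfies~\eqref{eq:gap} instead, both statements hold for every placement.
\end{theorem}
\begin{proof}
Since $N(T)\le T$ and $\beta\ge0$, either hypothesis gives $T\ge C_0\kappa^2\log2$, and so $A\ge4$. By Theorems~\ref{th:bal} and~\ref{th:env}, it remains to check Assumption~\ref{as:step} and to sum the failure probabilities.

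In the first case take $T_k=T$. In the second take $T_k=T(1+p\log t_k)$. Then $R_k=R(1+p\log t_k)t_k^{-p}\le R$ and $T_{k+1}-T_k\le1/2$. As $T_k\le Tt_k$,
\[
\frac{R_{k+1}}{R_k}\ge\frac{t_k}{t_{k+1}}\ge1-\frac1{2Tt_k}\ge1-\frac1{2T_k}.
\]
Finally $pA\ge2$, so the failure probability is at most $ne^{-A}\sum_kt_k^{-2}\le n(1+2T)e^{-A}$.
\end{proof}

The second schedule satisfies $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, as required in~\cite{K}. The first reaches accuracy $\varepsilon\le R/e$ at every agent in $\lceil2T\log(R/\varepsilon)\rceil$ iterations. Over that horizon, the oracle's failure probability is at most $\delta$ once
\[
T\ge C\kappa^2\log\big(n\kappa\log(R/\varepsilon)/\delta\big)
\]
for an absolute constant $C$. This condition does not involve $W$.

Take $\delta=1/n$, so that $N_*=\Theta(r\kappa^2\log n)$, and suppose $n\ge4N_*$. Lemma~\ref{lem:net} gives the following time scales.
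\begin{center}
\begin{tabular}{lcc}
\hline
Network & $1/(1-\beta)$ & $T$\\
\hline
connected, weights $\ge w$ & $O(n^2/w)$ & $O(N_*^2/w)$\\
ring & $\Theta(n^2)$ & $O(N_*^2)$\\
torus, $d=2$ & $\Theta(n)$ & $O(N_*\log N_*)$\\
torus, $d\ge3$ & $\Theta(n^{2/d})$ & $O(N_*)$\\
\hline
\end{tabular}
\end{center}
Smaller connected networks are covered by~\eqref{eq:gap}. Any two agents are within $2R_k$ of each other, so consensus is reached on the same time scale $T$.

\section{Lower Bounds}
The lower bounds use the scalar convex losses
\begin{equation}\label{eq:hard}
f_j(\theta)=\max\{-\theta,\,s_j\theta\},\qquad s_j\in[-1,1],
\end{equation}
where the $s_j$ have mean $\mu>0$. Assumption~\ref{as:sharp} holds with $\theta^*=0$, $B=r=1$, $\rho=\infty$ and $\kappa=1/\mu$. Let the oracle be exact and let $\theta^0>0$. We allow any positive steps with
\begin{equation}\label{eq:half}
\gamma_{k+1}\ge\gamma_k/2 .
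\end{equation}
They may depend on the placement and on the iterates.

\begin{lemma}\label{lem:test}
Let $\lambda\in[0,1)$, and let $\phi\ne0$ be a nonnegative vector with $W\phi\ge(1-\lambda)\phi$ entrywise. If
\begin{equation}\label{eq:test}
(1-\lambda)\sum_i\phi_is_{\sigma(i)}+\lambda\sum_i\phi_i\le0,
\end{equation}
then $\max_ix_i^k\ge(1-\lambda)^k\theta^0$ for all $k$.
\end{lemma}
\begin{proof}
We first show by induction that $x_i^k\ge-2\gamma_k$ and $z_i^k\ge-\gamma_k$. The first bound holds at $k=0$. If $x_i^k<0$, then $z_i^k=x_i^k+\gamma_k\ge-\gamma_k$. If $x_i^k\ge0$, then $z_i^k\ge-\gamma_k$ because $y_i^k\le1$. Averaging and~\eqref{eq:half} give $x_i^{k+1}\ge-\gamma_k\ge-2\gamma_{k+1}$.

The vector $b=W\phi-(1-\lambda)\phi$ is nonnegative, and its entries sum to $\lambda\sum_i\phi_i$. Also $y_i^k\le s_{\sigma(i)}$. Hence, by~\eqref{eq:test},
\begin{align*}
\ip{\phi}{x^{k+1}}&=(1-\lambda)\ip{\phi}{z^k}+\ip{b}{z^k}\\
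&\ge(1-\lambda)\ip{\phi}{x^k}.
\end{align*}
Iterate and divide by $\sum_i\phi_i$.
\end{proof}

For a typical placement, the slowest agents lie in a rare region whose losses fail to pull toward $\theta^*$. This is the rare-region mechanism behind Lifshitz tails~\cite{Lif}.

\begin{theorem}\label{th:lower}
There are absolute constants $C$ and $n_0$ such that the following hold for the losses~\eqref{eq:hard}.
\begin{enumerate}
\item Let the network be a torus of dimension $d\in\{1,2\}$ with $n\ge n_0$ nodes. Let the $s_j\in\{-1,1\}$ have mean $1/\kappa$, where $4\le\kappa\le n^{1/8}$. For all but a fraction $e^{-n^{1/4}/16}$ of the placements, every step sequence obeying~\eqref{eq:half} gives
\[
\max_i|x_i^k|\ge\Big(1-\frac{C}{(\kappa^2\log n)^{2/d}}\Big)^k\theta^0\quad\text{for all }k.
\]
\item On every network with $\beta\ge3/4$, there are slopes $s_j$ with $\kappa\le3$ and a placement such that every step sequence obeying~\eqref{eq:half} gives $\max_i|x_i^k|\ge\beta^k\theta^0$ for all $k$.
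\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Let $\ell=\lfloor(\kappa^2\log n/48)^{1/d}\rfloor$, which tends to infinity with $n$. For large $n$ the torus contains $\lfloor\sqrt n\rfloor$ disjoint cubes of side $\ell$. Together they have at most $n^{3/4}\log n\le\mu n/2$ nodes.

On one such cube, identified with $\{1,\dots,\ell\}^d$, put
\[
\phi_i=\prod_{c=1}^d\sin\frac{\pi i_c}{\ell+1},\qquad
\lambda=\frac12\Big(1-\cos\frac{\pi}{\ell+1}\Big),
\]
and extend $\phi$ by zero. Then $W\phi\ge(1-\lambda)\phi$, with equality on the cube. For large $n$ we have $\lambda\le\pi^2/(4\ell^2)\le1/2$. Since $d\le2$, we also have $\lambda\sum_i\phi_i\le\pi^2/4<5/2$. Thus~\eqref{eq:test} holds on the event
\[
E=\Big\{\sum_i\phi_is_{\sigma(i)}\le-5\Big\}.
\]
By Lemma~\ref{lem:test}, it suffices to show that $E$ occurs for some cube.

Take $\sigma$ uniform, and reveal the signs one at a time, cube by cube. Given any history, the mean $b$ of the next sign satisfies
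\[
|b|\le\frac{3\mu n/2}{n-\mu n/2}\le2\mu\le\frac12 .
\]
The relative entropy of a fair sign with respect to this sign is $-\frac12\log(1-b^2)\le4\mu^2$. Let $\mathbb P_1$ be the law of the signs in a cube given the earlier cubes, and let $\mathbb P_0$ be the law of independent fair signs. By the chain rule,
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\mu^2\ell^d\le\tfrac1{12}\log n .
\]
We have $\phi_i\le1$ and $\sum_i\phi_i^2=((\ell+1)/2)^d\to\infty$. The central limit theorem therefore gives $\mathbb P_0(E)\ge1/3$ for large $n$. The data processing inequality, applied to the indicator of $E$, gives
\[
\mathbb P_0(E)\log\frac1{\mathbb P_1(E)}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\log2 .
\]
Hence $\mathbb P_1(E)\ge n^{-1/4}/8$. The probability that $E$ fails for every cube is at most $\exp(-\lfloor\sqrt n\rfloor n^{-1/4}/8)\le e^{-n^{1/4}/16}$.

\emph{Part 2.} Take an eigenvector $v$ of $W$ for $\beta$ that is orthogonal to the constants. Choose its sign so that $v_i>0$ on at most $n/2$ nodes. Its positive part $\phi=v_+$ is nonzero and satisfies $W\phi\ge(Wv)_+=\beta\phi$. Assign the slope $-1/3$ where $\phi_i>0$ and the slope $1$ elsewhere. The mean slope is at least $1/3$. With $\lambda=1-\beta$, condition~\eqref{eq:test} reads $1-\beta\le\beta/3$, which holds. Lemma~\ref{lem:test} applies.
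\end{proof}

Consider a large ring with an exact oracle, $r=1$ and $4\le\kappa\le n^{1/8}$. For a typical placement, Theorems~\ref{th:main} and~\ref{th:lower} determine the worst-case complexity of~\eqref{eq:alg} under the best steps obeying~\eqref{eq:half}. Reducing the initial error by a factor $\varepsilon\le1/2$ takes
\[
\Theta\big(\kappa^4\log^2n\,\log(1/\varepsilon)\big)
\]
iterations. On the two-dimensional torus, the upper and lower bounds differ by a factor $O(\log(\kappa\log n))$.

\section{Conclusion}
At a sharp minimizer, the distributed stochastic subgradient method does not have to wait for the network to mix. The spectral gap governs the worst placement of the losses. For a typical placement, it is enough that the random walk reach an effective sample size of order $r\kappa^2\log n$, and on the ring with $r=1$ the resulting rate is exact.

For nonconvex losses the guarantee is local. The step sizes use bounds on the problem constants, and we have not optimized the absolute constants or the dependence on $r$. Natural next cases are time-varying networks and sharp problems whose minimizers are not isolated, such as blind deconvolution.

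\end{document}
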